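\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\g}{\mathfrak{g}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Greg}{G_{\mathrm{reg}}}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}

\title{\bf\Large On the Minimal Dimension of a Reduction\\ for $K-P$ sub-Riemannian Problems}
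\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a K-P problem one steers a right invariant system on a compact semisimple Lie group $G$ in minimum time, with bounded controls in the $\cP$ part of a Cartan decomposition $\g=\cK\oplus\cP$. D'Alessandro and Sheller use conjugation by $K=e^{\cK}$ to turn this into a Riemannian problem of dimension $\dim\cP$. We ask whether other variables, not necessarily derived from a symmetry, can give a smaller problem. We call a smooth map a reduction if its value determines both the velocities available to it and the minimum time from the identity. Assuming that the decomposition is irreducible, as it is when $G$ is simple, we prove that every reduction of constant rank $r\geq 2$, on however small an open set, is near regular points the quotient by a subalgebra of $\cK$. In particular $r\geq\dim\cP$. Rank one is realized locally by the minimum time function itself, but a reduction defined on all of $G$ has rank at least $\dim\cP$ somewhere. Thus the orbit space has the least possible dimension. For problems of type {\bf AIII} on $SU(n)$, with blocks of sizes $q$ and $n-q$, this dimension is $2q(n-q)$.
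\end{abstract}

\section*{List of Symbols}
\noindent $G$, $\g$, ${\bf 1}$ -- compact connected semisimple matrix group, its Lie algebra, its identity\\
$\ip{\cdot}{\cdot}$, $|\cdot|$ -- negative of the Killing form (extended bilinearly to $\g_\CC$) and its norm\\
$\Pi_\cK$, $\Pi_\cP$ -- orthogonal projections of $\g$ onto $\cK$ and $\cP$\\
$B=A+P$ -- a point of $\g$, with $A:=\Pi_\cK B$ and $P:=\Pi_\cP B$\\
$\ft_B$, $\fs_A$ -- centralizer of $B$ in $\g$ and of $A$ in $\cK$\\
$\Pi_B$, $\Pi_A$ -- orthogonal projections of $\g$ onto $\ft_B$ and $\fs_A$\\
$\omega=(\lambda,\mu)$ -- conjugates of $B$ and of $A$ in fixed Weyl chambers\\
$T^\top$, $T^+$ -- transpose and Moore--Penrose inverse of an operator $T$\\
$\nabla$, $\nabla_\Delta$ -- Euclidean gradient on $\g$ and horizontal gradient on $G$\\
$F_*$ -- differential of a map $F$\\
$d(x)$ -- sub-Riemannian distance from ${\bf 1}$ to $x$\\
$\Exp$ -- sub-Riemannian exponential map at ${\bf 1}$\\
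$\pi:G\to G/K$ -- projection onto the space of orbits under conjugation by $K$\\
$\Greg$ -- union of the orbits of minimal isotropy type\\
$Z^\sharp$ -- for $Z\in\cK$, the vector field $Z^\sharp(x)=Zx-xZ$

\section{Introduction}

K-P problems are time optimal control problems on Lie groups whose candidate trajectories are known in closed form \cite{Jurd}, \cite{BCG}. Deciding which candidate is optimal for a given target is still difficult, and it becomes harder as the number of unknown parameters grows. Albertini and D'Alessandro \cite{AD} lowered this number by passing to the space $G/K$ of orbits of the conjugation action of a subgroup $K$, and the method was applied to three level quantum systems in \cite{ADS}. D'Alessandro and Sheller \cite{DS} then showed that, if the minimal isotropy group is discrete, the reduced problem is Riemannian on the regular part of $G/K$. They checked this hypothesis for decompositions of type {\bf AIII}. The reduced problem has dimension $\dim\cP$. This is two for $SU(2)$, but it is often about half of $\dim G$.

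In this paper we ask how much further the dimension can be lowered. It is not enough to look for a larger symmetry group, because a control system can have quotients, in the general sense of \cite{TP}, that do not come from any group. On a nilpotent group of Heisenberg type, for instance, the norms of the horizontal and of the central component reduce the minimum time problem to two variables, although the isometries are in general far from transitive on their level sets \cite{DR}. Even for $\dot x=u$ in Euclidean space, the isoparametric polynomials of \cite{FKM} give quotients with inhomogeneous fibers. We therefore allow every smooth map $F$ such that $F(x)$ determines the velocities available to $F$ and the minimum time to reach $x$. We call such a map a {\it reduction}.

We prove that an irreducible K-P problem on a compact group has no reduction of constant rank strictly between $1$ and $\dim\cP$, not even on a small open set. More precisely, the fibers of a reduction of constant rank at least two are, near regular points, orbits of a subalgebra of $\cK$ (Theorem \ref{main}). Rank one has to be excepted, since the minimum time function, which is the unknown of the problem, is a reduction wherever it is smooth. For reductions defined on all of $G$ there is no exception, and the maximal rank is at least $\dim\cP$ (Theorem \ref{global}). The projection used in \cite{DS} attains these bounds.

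The papers \cite{AD}, \cite{ADS}, \cite{DS} construct reductions, and we know of no earlier lower bound. The closest results concern Riemannian metrics. Homogeneity theorems for Riemannian foliations were proved by Gromoll and Grove \cite{GG} for leaves of low dimension in spheres, and by Speran\c ca \cite{Sp} for totally geodesic leaves in compact Lie groups. Mendes and Radeschi \cite{MR1}, \cite{MR2}, and Lin, Mendes and Radeschi \cite{LMR}, describe manifold submetries by algebras of functions. We take from \cite{MR2} the idea of generating invariants by repeated inner products of gradients. Our classification is local, and it assumes nothing about the geometry of the fibers beyond the two defining conditions.

The plan is as follows. Section \ref{back} recalls K-P problems and their symmetries and defines reductions. In section \ref{expo} we write the conditions on a reduction in exponential coordinates, where they lead to a linear family of symmetric operators. In section \ref{freq} we deduce that a reduction must retain the eigenvalues of the initial covector, and in section \ref{inv} we show that all the invariants of $K$ can be recovered locally from these. The classification and the lower bound are in section \ref{bound}. Section \ref{exam} works out the case of $SU(n)$.

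\section{$K-P$ problems, their symmetries and their reductions}\label{back}

\subsection{$K-P$ problems}

Let $G$ be a compact connected semisimple Lie group, written as a group of matrices. Let $\g=\cK\oplus\cP$ be a Cartan decomposition with
$$
[\cK,\cK]\subseteq\cK,\qquad [\cK,\cP]\subseteq\cP,\qquad [\cP,\cP]=\cK .
$$
The two summands are orthogonal. The last equality says that the distribution $\Delta_x:=\cP x$ is bracket generating. The {\it K-P problem} is the minimum time problem for
$$
\dot x=u\,x,\qquad x(0)={\bf 1},\qquad u(t)\in\cP,\quad |u(t)|\leq1 ,
$$
and the minimum time to reach $x$ is the sub-Riemannian distance $d(x)$. The problem is {\it irreducible} if $K=e^{\cK}$ acts irreducibly on $\cP$. This holds whenever $G$ is simple \cite[Chapter VIII]{Helg}.

Identify covectors at ${\bf 1}$ with elements $B=A+P$ of $\g$. The normal geodesic with initial covector $B$ is $t\mapsto\Exp(tB)$, where
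$$
\Exp(B)=e^{-A}e^{B},
$$
and its speed is $|P|$ \cite{Jurd}, \cite{BCG}. (Our $A$ is the negative of the one in \cite{DS}.)

We use the following theorem of Agrachev \cite{Agr}, \cite[Chapter 11]{ABB}. The function $d$ is smooth on an open dense subset of $G$, and each point of this subset is reached by a unique minimizer, which is normal and whose final covector is the differential of $d^2/2$. The initial covector is then a smooth right inverse of $\Exp$. Hence every nonempty open subset of $G$ contains a set $\Exp(\Omega)$, with $\Omega\subseteq\g$ open and nonempty, such that
\begin{equation}\label{chart}
\Exp|_\Omega\ \text{is a diffeomorphism onto its image},\qquad d(\Exp B)=|P|\quad\text{on }\Omega .
\end{equation}

\subsection{Symmetries}

Conjugation by $k\in K$ fixes ${\bf 1}$ and preserves $\Delta$ and its metric, and $\Exp(\Ad_kB)=k\Exp(B)k^{-1}$. The tangent space to the orbit of $x$ is $\{Z^\sharp(x):Z\in\cK\}$. The set $\Greg$ is open and dense, and at its points $\pi_*$ is injective on $\Delta_x$ \cite[Lemma 3.2]{DS}.

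Fix a maximal Abelian subalgebra $\fs$ of $\cK$. Its centralizer in $\g$ has the form $\ft=\fs\oplus\cP_0$, with $\cP_0\subseteq\cP$. We collect some standard facts.

\begin{lemma}\label{facts}
(i) The subalgebra $\ft$ is maximal Abelian in $\g$, and the nonzero weights of $\fs$ on $\cP_\CC$ have multiplicity one. Thus $\cP=\cP_0\oplus\bigoplus_\gamma\cP_\gamma$, with one real plane $\cP_\gamma$ for each pair $\pm\gamma$ of nonzero weights.

(ii) For $B$ outside a proper algebraic subset of $\g$, $\ad_B$ is injective on $\cK$. The minimal isotropy group is discrete, and $\dim\Greg/K=\dim\cP$.

(iii) If the problem is irreducible, no nonzero element of $\cP$ is orthogonal to a nonzero ideal of $\g$.
\end{lemma}

\begin{proof}
An element of $\cK$ that commutes with $\cP$ is orthogonal to $[\cP,\cP]=\cK$. So $\cK$ acts faithfully on $\cP$.

(i) The space $[\cP_0,\cP_0]$ lies in $\fs$ and is orthogonal to $\fs$. So $\ft$ is Abelian, and it is maximal because it is the centralizer of $\fs$. Let $V\neq0$ and $V'$ in $\cP_\CC$ have weight $\gamma\neq0$. Then $[V',\bar V]\in\fs_\CC$, and $\ip{[V',\bar V]}{h}=i\gamma(h)\ip{V'}{\bar V}$ for $h\in\fs$. Hence $V$ and $\bar V$ generate a copy of $sl(2,\CC)$ for which $V'$ has positive weight. If $\ip{V'}{\bar V}=0$, the lowering operator kills $V'$, so $V'=0$.

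(ii) Take $A\in\fs$ regular in $\cK$, and $P$ with all components $P_\gamma\neq0$. An element of $\cK$ that commutes with $B=A+P$ lies in $\fs$ and is annihilated by all the weights, so it is zero. For small $\epsilon>0$, the isotropy group of $e^{\epsilon B}$ is then discrete.

(iii) Let $I\neq0$ be an ideal and $I'$ its image under the Cartan involution. By faithfulness $I+I'$ is not contained in $\cK$. By irreducibility it contains $\cP$, so it equals $\g$. An element of $\cP$ orthogonal to $I$ is also orthogonal to $I'$.
\end{proof}

Let $\g'$ be the set of $B$ such that $B$ is regular in $\g$ and $A$ is regular in $\cK$. Its complement is algebraic of codimension at least three, so $\g'$ is connected. By Lemma \ref{facts}, the set
$$
\g^\circ:=\{B\in\g':\ \ft_B\cap\cK=0\}
$$
is open and dense.

Fix open Weyl chambers $\ft_+\subset\ft$ for $G$ and $\fs_+\subseteq\fs$ for $K$. For $B\in\g'$ write $B=\Ad_g\lambda$ and $A=\Ad_k\mu$, with $\lambda\in\ft_+$, $\mu\in\fs_+$, $g\in G$, $k\in K$. We call $\omega(B):=(\lambda,\mu)$ the {\it frequencies} of $B$. The map $\omega$ and the isometries
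$$
j_B:=\Ad_g|_\ft:\ft\to\ft_B,\qquad i_A:=\Ad_k|_\fs:\fs\to\fs_A
$$
depend analytically on $B\in\g'$. Moreover $\omega$ extends to a continuous, positively homogeneous map on $\g$. For $m=(m_1,m_2)\in\ft\times\fs$ we have
\begin{equation}\label{gradomega}
\nabla\ip{m}{\omega}=j_Bm_1+i_Am_2 .
\end{equation}
In particular, $\omega:\g^\circ\to\ft\times\fs$ is a submersion.

We also use the slice $\cS:=\fs_++\cP$. The map $(k,B)\mapsto\Ad_kB$ from $K\times\cS$ to $\g$ is a submersion whose image contains $\g'$. Therefore $\cS\setminus\g'$ has codimension at least three in $\cS$.

\subsection{Reductions}

\begin{definition}
Let $U\subseteq G$ be open and let $N$ be a manifold. A smooth map $F:U\to N$ is a {\it reduction} if, whenever $F(x)=F(y)$,
\begin{itemize}
\item[(R1)] $F_*\{v\in\Delta_x:|v|\leq1\}=F_*\{v\in\Delta_y:|v|\leq1\}$, and
\item[(R2)] $d(x)=d(y)$.
\end{itemize}
\end{definition}

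Condition (R1) says that the variables $F(x)$ obey a control system of their own. Condition (R2) says that they suffice to determine the minimum time. A reduction of constant rank $r$ is locally a submersion to $\RR^r$, which is again a reduction, followed by an embedding.

\begin{example}\label{ex}
(a) Let $G=SU(2)$, with $\cK$ the diagonal matrices. The $(1,1)$ entry $z$ of $x$ is a reduction on all of $G$. With the metric normalized as in \cite{DS}, the reduced system is $|\dot z|^2\leq1-|z|^2$ on the unit disc.

(b) For any $G$, let $F$ consist of a finite set of generators of the $K$-invariant polynomials in the real and imaginary parts of the entries of $x$. Its fibers are the $K$-orbits, so it is a reduction on $G$, of rank at most $\dim\cP$.

(c) Let $\fl\subseteq\cK$ be a subalgebra. Near a point of $\Greg$, the fields $Z^\sharp$ with $Z\in\fl$ define a foliation. The projection onto a local leaf space is a reduction of rank $\dim G-\dim\fl$.

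(d) Where $d$ is smooth, $|\nabla_\Delta d|=1$. So $F=d$ is a reduction of rank one there.
\end{example}

\section{Reductions in exponential coordinates}\label{expo}

In this section and the next, $F:U\to\RR^r$ is a submersion and a reduction, and $\Omega\subseteq\g^\circ$ satisfies (\ref{chart}) with $\Exp(\Omega)\subseteq U$. A tangent vector to $\Omega$ is {\it vertical} if it is in the kernel of $(F\circ\Exp)_*$. A smooth function on an open subset of $\Omega$ is {\it basic} if all vertical vectors annihilate it. We use the same words on $U$.

By (R2), $|P|^2$ is basic. For a function $\varphi$ on $\RR^r$, the number $|\nabla_\Delta(\varphi\circ F)|$ is the maximum of $\varphi_*$ on the set in (R1). By polarization,
\begin{equation}\label{closed}
u,v\ \text{basic on }U\quad\Longrightarrow\quad\langle\nabla_\Delta u,\nabla_\Delta v\rangle\ \text{basic}.
\end{equation}

For $B\in\g$ define the operators
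$$
X:=\ad_B,\qquad Y:=\ad_A\Pi_\cK=\Pi_\cK X\Pi_\cK,\qquad M_t:=\int_0^t\big(e^{sX}-e^{sY}\Pi_\cK\big)\,ds .
$$

\begin{lemma}\label{scale}
The operator $M_1$ is invertible on $\Omega$. If $f$ is basic then, locally in $B$ and for all $t$ close to $1$, the function $|\Pi_\cP M_t^{-\top}\nabla f|^2$ is basic.
\end{lemma}

\begin{proof}
The formula for the derivative of the matrix exponential gives
$$
(\Exp_*w)\,\Exp(B)^{-1}=\Ad_{e^{-A}}M_1w .
$$
So $M_1$ is invertible on $\Omega$. The map $\Ad_{e^{-A}}$ is orthogonal and preserves $\cP$. Hence (\ref{closed}) says that
\begin{equation}\label{closed2}
\ip{\Pi_\cP M_1^{-\top}\nabla f}{M_1^{-\top}\nabla f'}\quad\text{is basic for basic }f,f' .
\end{equation}
Take $f'=|P|^2/2$. Since $M_1B=M_1^\top B=P$, we find that $\ip{\nabla f}{B}$ is basic. The radial vector field therefore projects under $F\circ\Exp$, and its local flow $B\mapsto tB$ preserves vertical vectors. Now apply (\ref{closed2}) with both functions equal to $f(\cdot/t)$, evaluate at $tB$, and use $tM_1(tB)=M_t(B)$.
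\end{proof}

The expression in Lemma \ref{scale} is a derivative in $t$. This is an instance of the formula for the velocity of a Jacobi curve \cite{ABB}, and we verify it directly.

\begin{lemma}\label{jacobi}
Where $M_t$ is invertible, $\frac{d}{dt}\big(M_t^{-1}e^{tX}\big)=-M_t^{-1}\Pi_\cP M_t^{-\top}$.
\end{lemma}

\begin{proof}
Put $E=e^{tX}$, $\phi=\int_0^te^{sX}ds$ and $\psi=\int_0^te^{sY}\Pi_\cK\,ds$, so that $M=\phi-\psi$. We have
$$
\phi X=E-1,\qquad X\phi^\top=1-E^{-1},\qquad E\phi^\top=\phi,\qquad \psi X\psi^\top=\psi Y\psi^\top=\psi-\psi^\top .
$$
Expanding,
$$
MXM^\top=\phi-\phi^\top-E\psi^\top+\psi E^{-1}=EM^\top-ME^{-1}.
$$
Multiplying by $EM^{-1}$ on the left and by $M^{-\top}$ on the right gives
$$
(E-XM)M^{-1}E=M^{-\top}.
$$
Next, $\dot M-XM=1-e^{tY}\Pi_\cK+X\psi$. This is annihilated on the left by $\Pi_\cK$, because $\Pi_\cK X\psi=(e^{tY}-1)\Pi_\cK$. So $\dot M-XM=\Pi_\cP(E-XM)$. The lemma follows from $\frac{d}{dt}(M^{-1}E)=-M^{-1}(\dot M-XM)M^{-1}E$.
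\end{proof}

For $B\in\g^\circ$ and $\theta=(\theta_1,\theta_2)\in\ft\times\fs$, set
$$
L_1(\theta_1):=\ad_{j_B\theta_1}X^+,\qquad L_2(\theta_2):=\ad_{i_A\theta_2}Y^+ .
$$
These operators are symmetric. The first vanishes on $\ft_B$, and on the real root plane of $\ft_B$ corresponding to a root $\alpha$ it is multiplication by $\alpha(\theta_1)/\alpha(\lambda)$. The second vanishes on $\fs_A\oplus\cP$. Consider the linear family
$$
L(B;\tau,\theta):=\tau(\Pi_B-\Pi_A)+L_1(\theta_1)-L_2(\theta_2),\qquad\tau\in\RR .
$$
It contains three projections:
\begin{equation}\label{three}
L_1(\lambda)=1-\Pi_B,\qquad L_2(\mu)=\Pi_\cK-\Pi_A,\qquad L(B;1,\omega(B))=\Pi_\cP .
\end{equation}
Below, $\partial_w$ is the derivative in the variable $B$ along $w$, with $(\tau,\theta)$ fixed, and $\partial_D$ is the derivative in the variable $\theta$ along $D$.

\begin{proposition}\label{pencil}
Let $f$ be basic on a nonempty open subset of $\Omega$. Where $L$ is invertible, put
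$$
R_0(B;\tau,\theta):=\ip{L(B;\tau,\theta)^{-1}\nabla f}{\nabla f}.
$$
Then the domain of $f$ contains a ball $\Omega'$ with the following properties.
\begin{itemize}
\item[(i)] If $w$ is vertical at $B\in\Omega'$ and $D=\omega_*w$, then $\partial_wR_0=\partial_DR_0=0$ at $B$, for all $(\tau,\theta)$.
\item[(ii)] Either $R_0$ is independent of $\theta$ on $\Omega'$, or there is $m\neq0$ such that $\ip{m}{\omega}$ is basic on a nonempty open subset of $\Omega'$.
\item[(iii)] If $f$ is analytic and $D$ is as in (i), then $\partial_DR_0=0$ at every point of $\Omega'$.
\end{itemize}
\end{proposition}

\begin{proof}
We treat the angles $t\omega(B)$ as independent variables. Define
$$
M(B;t,\theta):=t(\Pi_B-\Pi_A)+\big(e^{\ad_{j_B\theta_1}}-1\big)X^+-\big(e^{\ad_{i_A\theta_2}}-1\big)Y^+ ,
$$
$$
R(B;t,\theta):=\ip{M(B;t,\theta)^{-1}e^{\ad_{j_B\theta_1}}\nabla f}{\nabla f}.
$$
Then $M(B;t,t\omega(B))=M_t$. Let $\Lambda\subset\ft\times\fs$ be the lattice generated by the roots of $\g$ and of $\cK$, and write $\chi_m=e^{i\ip{m}{\theta}}$ for $m\in\Lambda$. We have $R=p/q$ with $q=\det M$, where $p$ and $q$ are finite sums of terms $t^j\chi_m$ with coefficients smooth in $B$.

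By Lemmas \ref{scale} and \ref{jacobi}, $R(B;t,t\omega(B))-R(B;1,\omega(B))$ is basic for $t$ close to $1$. Let $w$ be a vertical vector field and $D=\omega_*w$. Differentiating along $w$, we get a function $c(B)$ such that
\begin{equation}\label{transport}
\partial_wR+t\,\partial_DR=c(B)
\end{equation}
for $\theta=t\omega(B)$ and $t$ close to $1$.

Since $\omega$ is a submersion, for a dense set of $B$ the numbers $\ip{m}{\omega(B)}$, $m\in\Lambda$, are distinct. For such $B$ the functions $t^je^{it\ip{m}{\omega(B)}}$ are linearly independent on every interval. After multiplying (\ref{transport}) by $q^2$, we conclude that it holds identically in $(t,\theta)$. By continuity it does so for all $B$.

We now expand $R$ in a formal series. Choose a linear functional $\ell$ that is injective on $\Lambda$, and write $q=\sum q_m(B;t)\chi_m$. Among the $m$ with $q_m\not\equiv0$ let $m_0$ minimize $\ell$. Let $\Omega'$ be a ball on which the leading coefficient in $t$ of $q_{m_0}$ has no zero. Consider the ring of formal sums
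$$
\sum_{m\in\Lambda}r_m\chi_m,\qquad r_m=\sum_{j\leq J_m}r_{m,j}(B)\,t^j,\qquad r_{m,j}\in C^\infty(\Omega',\CC),
$$
having only finitely many nonzero $r_m$ in each half-space $\ell(m)\leq\text{const}$. A geometric series inverts $q$ in this ring, so $R$ has an expansion of this form. The derivations $\partial_w$ and $\partial_D$ act term by term. For $m\neq0$, equation (\ref{transport}) becomes
$$
\partial_wr_{m,j+1}+i\ip{m}{D}\,r_{m,j}=0\qquad\text{for all }j .
$$
On the open set where $\ip{m}{D}\neq0$, descending induction on $j$ gives $r_m=0$. Therefore
\begin{equation}\label{support}
\ip{m}{D}\,r_m=0\quad\text{on }\Omega',\ \text{for all }m .
\end{equation}
This means that $\partial_DR=0$, and then $\partial_wR=c(B)$.

Finally, $\epsilon^{-1}M(B;\epsilon\tau,\epsilon\theta)$ extends smoothly to $\epsilon=0$, with value $L(B;\tau,\theta)$. So $\epsilon R(B;\epsilon\tau,\epsilon\theta)$ tends to $R_0$, together with its derivatives. This proves (i).

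If $r_m\equiv0$ for all $m\neq0$, then $R$ and $R_0$ are independent of $\theta$. Otherwise some $r_{m,j}$ with $m\neq0$ is nonzero on an open set, and $\ip{m}{\omega}$ is basic there by (\ref{support}). This proves (ii).

If $f$ is analytic, so are the $r_{m,j}$. Then for each $m$ one of the two factors in (\ref{support}) vanishes on all of $\Omega'$. This proves (iii).
\end{proof}

\section{Reductions and the frequencies of the geodesics}\label{freq}

In this section the problem is irreducible. We need two lemmas that do not involve $F$. The first will exclude the first alternative in Proposition \ref{pencil} (ii).

\begin{lemma}\label{radial}
Let $f$ be smooth on an open subset of $\g^\circ$, and suppose that $\nabla f\in\cP\cap(\ft_B+\fs_A)$ at every point. Then $\nabla f\in\RR P$ at every point.
\end{lemma}

\begin{proof}
Locally $f$ depends only on $P$, so $\xi:=\nabla f$ does not change when $A$ is varied with $P$ fixed. Choose $h\in\fs_A$ with $\xi-h\in\ft_B$. The $\cP$ part of $[B,\xi-h]=0$ is $\ad_A\xi=-\ad_hP$. Since $\ad_A$ and $\ad_h$ commute, $\ad_A^{2j}\ad_h$ is skew-symmetric. Hence
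$$
\ip{\ad_A^{2j+1}\xi}{P}=0\qquad(j\geq0).
$$
These polynomial identities hold for $A$ in an open set, so they hold for all $A\in\cK$. Summing the exponential series, we get $\ip{(T-T^\top)\xi}{P}=0$ for every $T$ in the linear span of the operators $\Ad_k|_\cP$, $k\in K$.

By irreducibility and the double centralizer theorem, this span is the algebra of all $\mathbb F$-linear maps of $\cP$, where the commutant $\mathbb F$ is $\RR$, $\CC$ or $\mathbb H$. Its skew-symmetric elements form the Lie algebra of an orthogonal, unitary or symplectic group, which is transitive on the spheres of $\cP$. Since $P\neq0$ on $\g^\circ$, it follows that $\xi$ is orthogonal to the tangent space of the sphere through $P$.
\end{proof}

For $B\in\g^\circ$ we have $\ft_B\cap\fs_A=0$, so $\Pi_A(1-\Pi_B)\Pi_A$ is positive definite on $\fs_A$. Put
$$
Q_B:=\big(\Pi_A(1-\Pi_B)\Pi_A\big)^+,\qquad \eta_m:=Q_B\nabla\ip{m}{\omega}\in\fs_A .
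$$

\begin{lemma}\label{nonzero}
Let $m\in\ft\times\fs$ and $D_1\in\ft$ both be nonzero. Then $\ip{L_1(D_1)\eta_m}{\eta_m}$ does not vanish identically on any nonempty open subset of $\g^\circ$.
\end{lemma}

\begin{proof}
Suppose that it does.

{\it Step 1. We may assume that $D_1$ is in the closure of $\ft_+$.} Let $W_K$ be the Weyl group of $K$. For $v\in W_K$ and $(g,H)\in G\times\ft$ with $B=\Ad_gH\in\g^\circ$, put
$$
\Phi_v(g,H):=\ip{\ad_{\Ad_gD_1}X^+\eta}{\eta},\qquad \eta:=Q_B(\Ad_gm_1+i_Avm_2).
$$
By (\ref{gradomega}), for $H\in\ft_+$ and $v=1$ this is the function in the statement.

We claim that $\prod_v\Phi_v$ is a rational function of $(\Ad_g,H)$, with a denominator that has no zero for $B\in\g^\circ$. The operators $X^+$, $\Pi_B$, $\Pi_A$ and $Q_B$ are of this kind, because they are obtained from Moore--Penrose inverses of operators of constant rank. Let $p_1,\dots,p_l$ be basic invariant polynomials of $K$ on $\cK$. For regular $\mu\in\fs$ their gradients form a basis of $\fs$, so $m_2=\sum_jc_j(\mu)\nabla p_j(\mu)$ with $c_j$ rational. Then
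$$
i_Avm_2=\sum_jc_j(v^{-1}\mu)\,\nabla p_j(A).
$$
So the product is a rational expression in $(\Ad_g,H,\mu)$ that is $W_K$-invariant in $\mu$. By Chevalley's theorem its dependence on $\mu$ can be written rationally in terms of the $p_j(\mu)=p_j(A)$. This proves the claim.

The numerator of the product is analytic on the connected manifold $G\times\ft$ and vanishes on an open set, so it vanishes identically. Now let $H$ range over an open chamber whose closure contains $D_1$. Some factor $\Phi_v$ vanishes on an open set of such pairs $(g,H)$. Let $u$ be the element of the Weyl group of $G$ that maps this chamber to $\ft_+$. Then $\Ad_g|_\ft=j_B\circ u$. So our supposition also holds with $uD_1$ and $(um_1,vm_2)$ in place of $D_1$ and $m$.

{\it Step 2. The vector $\eta_m$ vanishes on an open set.} By Step 1, $L_1(D_1)$ is positive semidefinite. Its kernel is the centralizer of $j_BD_1$. Hence $[j_BD_1,\eta_m]=0$ on an open set.

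Assume that $\eta_m\neq0$ somewhere in this set. Conjugating by $K$, we get an open subset of $\cS$ on which $j_BD_1$ commutes with a nonzero element of $\fs$. The elements of $\fs$ have only finitely many centralizers in $\g$. So there is a fixed $h\in\fs$, $h\neq0$, with $[h,j_BD_1]=0$ on an open subset of $\cS$. By analyticity this holds on the connected set $\cS\cap\g'$.

By faithfulness we can choose $Z\in[h,\cP]$ with $Z\neq0$. It is orthogonal to the centralizer of $h$. Since $D_1$ is in the closure of $\ft_+$,
$$
\varphi(B):=\ip{D_1}{\lambda(B)}=\max_{g\in G}\ip{\Ad_gD_1}{B}.
$$
The gradient of $\varphi$ is $j_BD_1$, so its derivative along $Z$ vanishes on $\cS\cap\g'$. As $\cS\setminus\g'$ has codimension at least three, some whole line $B+\RR Z$ lies in $\cS\cap\g'$. The function $\varphi$ is constant on this line, and homogeneity gives $\varphi(Z)=0$.

The function $g\mapsto\ip{\Ad_gD_1}{Z}$ thus has maximum zero. Its mean is also zero, because $G$ is semisimple, so it vanishes. Hence $Z$ is orthogonal to the ideal generated by $D_1$, contrary to Lemma \ref{facts} (iii).

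{\it Step 3.} Let $f=\ip{m}{\omega}$. By Step 2 and analyticity, $\Pi_A\nabla f=0$ on $\g'$. So $f$ is constant on the segments in $\cS\cap\g'$ that are parallel to $\fs$. Any segment in $\cS$ can be moved into $\g'$ by an arbitrarily small translation, and therefore $f(A+P)$ is independent of $A\in\fs_+$. Letting $A\to0$ and using $K$-invariance, we get $f(B)=f(P)$ on $\g'$.

Thus $\nabla f\in\cP$, and by (\ref{gradomega}) Lemma \ref{radial} applies. It gives a scalar $c(B)$ with
$$
j_Bm_1+i_Am_2=c(B)P=c(B)(j_B\lambda-i_A\mu)\qquad\text{on }\g^\circ .
$$
Since $\ft_B\cap\fs_A=0$, we have $m=c(B)(\lambda,-\mu)$. So $\omega(\g^\circ)$ lies in a line. This is impossible, because $\omega$ is a submersion and $\dim(\ft\times\fs)\geq2$.
\end{proof}

We can now pass from the sub-Riemannian condition (\ref{closed}) to a Euclidean one.

\begin{theorem}\label{euclid}
Assume that the problem is irreducible and that $r\geq2$. Then $\Omega$ has a nonempty open subset $\Omega_0$ on which the components of $\lambda$ are basic, and on which $\ip{\nabla f}{\nabla f'}$ is basic whenever $f$ and $f'$ are.
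\end{theorem}

\begin{proof}
{\it Step 1. Some combination of the frequencies is basic.} Since $r\geq2$, there is a basic function $f$, on some open set, whose gradient is nowhere in $\RR P$. Apply Proposition \ref{pencil} to $f$, and suppose that $R_0$ is independent of $\theta$.

At $B\in\Omega'$, use (\ref{three}) to choose $(\tau,\theta)$ with $L=\Pi_\cP+1-\Pi_B$. This operator is positive definite, since $\ft_B\cap\cK=0$. Put $\eta=L^{-1}\nabla f$. The derivatives of $R_0$ with respect to $\theta$, in the directions $(\lambda,0)$ and $(0,\mu)$, are
$$
-|(1-\Pi_B)\eta|^2\qquad\text{and}\qquad|(\Pi_\cK-\Pi_A)\eta|^2 .
$$
Both vanish, so $\eta\in\ft_B$ and $\Pi_\cK\eta\in\fs_A$. Then $\nabla f=L\eta=\Pi_\cP\eta$ lies in $\cP\cap(\ft_B+\fs_A)$ throughout $\Omega'$. Lemma \ref{radial} contradicts the choice of $f$. Hence some $\ip{m}{\omega}$ with $m\neq0$ is basic on an open set.

{\it Step 2. The map $\lambda$ is basic.} Apply Proposition \ref{pencil} to the analytic function $f=\ip{m}{\omega}$, and call the resulting ball $\Omega_0$. Let $w$ be vertical at a point of $\Omega_0$, and let $\omega_*w=(D_1,D_2)$. By (iii), at every $B\in\Omega_0$ and for every invertible member $L$ of the family,
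$$
\ip{(L_1(D_1)-L_2(D_2))L^{-1}\nabla f}{L^{-1}\nabla f}=0 .
$$
By (\ref{three}) we may take $L=(1-\Pi_B)+s(1-\Pi_A)$ with $s>0$. As $s\to\infty$, $L^{-1}$ tends to $Q_B$. Since $L_2(D_2)$ vanishes on $\fs_A$, we obtain $\ip{L_1(D_1)\eta_m}{\eta_m}=0$ on $\Omega_0$. Lemma \ref{nonzero} gives $D_1=0$.

{\it Step 3. Euclidean inner products.} Let $f$ be basic on $\Omega_0$ and let $\tau>0$. By (\ref{three}),
$$
R_0\big(B;\tau,\ \tau\omega(B)+(\lambda(B),0)\big)=\ip{(\tau\Pi_\cP+1-\Pi_B)^{-1}\nabla f}{\nabla f}.
$$
By Step 2, the derivative of this function along a vertical vector $w$ is $\partial_wR_0+\tau\partial_DR_0$. Proposition \ref{pencil} (i) can be applied inside any open subset of $\Omega_0$. So this derivative vanishes on a dense set, and hence everywhere.

Let $\mathcal V$ be the set of linear combinations, with basic coefficients, of gradients of basic functions. By polarization,
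$$
b_\tau(\xi,\xi'):=\ip{(\tau\Pi_\cP+1-\Pi_B)^{-1}\xi}{\xi'}
$$
is basic for $\xi,\xi'\in\mathcal V$. The operator $T:=\Pi_B\Pi_\cP|_{\ft_B}$ is positive definite. Block inversion with respect to $\ft_B\oplus\ft_B^\perp$ shows that, as $\tau\to0$,
$$
\tau\,b_\tau(\xi,\xi')\to\ip{T^{-1}\Pi_B\xi}{\Pi_B\xi'},\qquad\text{and}\qquad b_\tau(\xi,\xi)\to|\xi|^2\quad\text{if }\Pi_B\xi=0 .
$$
These limits are smooth and locally constant on the fibers, so they are basic.

The gradients $\xi_i$ of orthonormal coordinates of $\lambda$ belong to $\mathcal V$ and form an orthonormal basis of $\ft_B$. By the first limit, the matrix of $T^{-1}$ in this basis and the coordinates of $T^{-1}\Pi_B\xi$ are basic. So the functions $\ip{\xi}{\xi_i}$ are basic, and $\xi-\Pi_B\xi\in\mathcal V$. By the second limit, $|\xi-\Pi_B\xi|^2$ is basic. Thus $|\xi|^2$ is basic for all $\xi\in\mathcal V$, and polarization completes the proof.
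\end{proof}

\section{Generating the invariants of $K$}\label{inv}

Theorem \ref{euclid} directly provides only $\dim\ft$ basic functions besides $|P|^2$. We show here that the operation $\ip{\nabla f}{\nabla f'}$ produces from them $\dim\cP$ independent ones. Irreducibility is not needed for this.

\begin{theorem}\label{generate}
Let $\cA$ be the smallest algebra of real polynomials on $\g$ that contains $|P|^2$ and the $G$-invariant polynomials, and is closed under $(f,f')\mapsto\ip{\nabla f}{\nabla f'}$. For $B$ in an open dense subset of $\g$, the common kernel of the differentials of the elements of $\cA$ at $B$ is $[\cK,B]$.
\end{theorem}

\begin{proof}
The elements of $\cA$ are $K$-invariant, so the common kernel contains $[\cK,B]$. Pairing with $|P|^2/2$ is the Euler operator in the variable $P$. Hence $\cA$ is graded by the degree in $P$. Separating degrees, we see that $\cA$ is closed under each of
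$$
\Gamma_\cK(f,f'):=\ip{\Pi_\cK\nabla f}{\nabla f'},\qquad\Gamma_\cP(f,f'):=\ip{\Pi_\cP\nabla f}{\nabla f'} .
$$

The differentials of $\cA$ have maximal rank on a $K$-invariant open dense set, and $\dim[\cK,B]=\dim\cK$ on $\g^\circ$. It is therefore enough to prove the assertion at one point $B^*\in\g^\circ$ of maximal rank. We choose $B^*\in\cS$, with $\cK$ part regular in $\g$ and with nonzero component in every $\cP_\gamma$.

Let $O$ be a small neighborhood of $B^*$ in $\cS$. Let $\mathcal W$ be the common kernel of the differentials of the restrictions of $\cA$ to $O$. Since $T_B\cS+[\cK,B]=\g$, it has constant rank, and it suffices to show that $\mathcal W_{B^*}\subseteq[\fs,B^*]$.

Call a smooth function on $O$ {\it admissible} if $\mathcal W$ annihilates it. Such a function is locally a smooth function of elements of $\cA$. It thus has a local $K$-invariant extension to $\g$, and admissible functions are closed under $\Gamma_\cK$ and $\Gamma_\cP$, computed with these extensions. Let $\cB$ be the algebra of admissible complex polynomials on $\fs\oplus\cP$. On $\fs\oplus\cP$ we write
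$$
B=H+P',\qquad H=A+P_0\in\ft,\qquad P'=\sum_\gamma P_\gamma .
$$

{\it Step 1. The coordinates of $H$ are in $\cB$.} If $f$ is a $G$-invariant polynomial, its parts $f(A)$ and $\ip{\nabla f(A)}{P}$ of degrees $0$ and $1$ are in $\cA$. On $O$ the element $A$ is regular in $\g$, so the vectors $\nabla f(A)$ span $\ft$. It follows that the coordinates of $A$ are admissible, and then that those of $P_0$ are.

Applying $\Gamma_\cK$ with a coordinate of $A$, or $\Gamma_\cP$ with a coordinate of $P_0$, we find that $\cB$ is closed under derivatives along $\ft$. By Taylor's formula, an element of $\cB$ remains in $\cB$ when $A$, or $H$, is {\it frozen} at any constant value.

{\it Step 2. Each $|P_\gamma|^2$ is in $\cB$.} Since $|P'|^2\in\cB$, the algebra $\cB$ is graded by the degree in $P'$. Take a $G$-invariant polynomial $f$ and freeze $H$ at a regular value $H_1$. The quadratic part of $f(H_1+P')$ is
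$$
\frac12\sum_{\alpha>0}\frac{\alpha(\nabla f(H_1))}{\alpha(H_1)}\,|P'_\alpha|^2 .
$$
Here $\alpha$ runs over the positive roots of $(\g,\ft)$, and $P'_\alpha$ is the component of $P'$ in the real root plane. For each regular $H_1$ we can choose $f$ so that $\nabla f(H_1)$ is one fixed regular element. The functions $1/\alpha$ are linearly independent. Hence each $|P'_\alpha|^2$ is in $\cB$. Summing over the roots that restrict to $\pm\gamma$ on $\fs$ gives $|P_\gamma|^2$.

{\it Step 3. A vector of $\mathcal W_{B^*}$ generates rotations that fix $\cB$.} Let $z_\gamma=\rho_\gamma e^{i\phi_\gamma}$ be an isometric complex coordinate on $\cP_\gamma$. By Step 2, $\cB$ is closed under $\rho_\gamma\partial_{\rho_\gamma}$. So it is spanned by real polynomials $f$ that are homogeneous in each $P_\gamma$. For such $f$ the terms of
$$
\Gamma_\cP(f,f)=|\nabla_{P_0}f|^2+\sum_\gamma|\nabla_{P_\gamma}f|^2
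$$
have different multidegrees, so each of them is in $\cB$. Therefore
$$
(\partial_{\phi_\gamma}f)^2=\rho_\gamma^2|\nabla_{P_\gamma}f|^2-(\rho_\gamma\partial_{\rho_\gamma}f)^2
$$
is in $\cB$. A polynomial whose square is admissible is admissible, so $\cB$ is closed under $\partial_{\phi_\gamma}$ too. Taking joint eigencomponents of these operators, and freezing $H$, we see that $\cB$ contains every monomial $\prod_\gamma z_\gamma^{a_\gamma}\bar z_\gamma^{b_\gamma}$ that occurs in one of its elements.

Let $w\in\mathcal W_{B^*}$. By Steps 1 and 2, $w=\sum c_\gamma\partial_{\phi_\gamma}$ for real numbers $c_\gamma$. No $z_\gamma$ vanishes at $B^*$, so $\sum c_\gamma(a_\gamma-b_\gamma)=0$ for all the monomials above. Let $\delta$ be the skew-symmetric operator on $\cP$ that is zero on $\cP_0$ and multiplies $z_\gamma$ by $ic_\gamma$. Then $w=\delta\Pi_\cP B^*$, and every element of $\cB$ is invariant under $P\mapsto e^{s\delta}P$.

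{\it Step 4. The operator $\delta$ extends to a derivation of $\g$.} Let $J$ be the operator on $\cP$ that acts on $\cP_0$ and on the $\cP_\gamma$ by pairwise distinct real scalars $n_0$ and $n_\gamma=n_{-\gamma}$. Then $f=\frac12\ip{JP}{P}$ is in $\cB$. On $O$, the gradient of its $K$-invariant extension is $\kappa+JP$, where $\kappa\in\cK$ is orthogonal to $\fs$. Invariance gives $[\kappa,A]+[JP,P]=0$. Hence
$$
\Gamma_\cK(f,f)=\sum_{\beta>0}\frac{|[JP,P]_\beta|^2}{\beta(A)^2},
$$
where $\beta$ runs over the positive roots of $(\cK,\fs)$. Clear denominators, freeze $A$, and use the linear independence of the functions $1/\beta^2$. We find that $|q_\beta|^2\in\cB$ for every root $\beta$, where
$$
q_\beta(P):=\ip{[JP,P]}{e_{-\beta}}
$$
and $e_{-\beta}\in\cK_\CC$ is a root vector.

Decompose $q_\beta$ into eigenfunctions of the rotations $e^{s\delta}$. The component of highest frequency, times the conjugate of the component of lowest frequency, is a nonzero component of $|q_\beta|^2$. Since $|q_\beta|^2$ is invariant, these two frequencies coincide. So $q_\beta$ is an eigenfunction.

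Let $\cP^\nu\subseteq\cP_\CC$ be the weight spaces, with $\nu\in\{0,\pm\gamma\}$. Let $\delta$ act on $\cP^\nu$ by $i\sigma_\nu$, so that $\sigma_{-\nu}=-\sigma_\nu$. Writing $P=\sum P^\nu$, we have
$$
q_\beta(P)=\sum_{\{\nu,\nu'\}:\ \nu+\nu'=\beta}(n_\nu-n_{\nu'})\ip{[P^\nu,P^{\nu'}]}{e_{-\beta}} .
$$
Suppose that $\nu+\nu'=\beta$ and $[\cP^\nu,\cP^{\nu'}]\neq0$. Then $\nu'\neq-\nu$. Also $\nu'\neq\nu$, because nonzero weights have multiplicity one. So $n_\nu\neq n_{\nu'}$, and the corresponding term is not zero. Different pairs involve different monomials. Consequently $\sigma_\nu+\sigma_{\nu'}$ has the same value for all such pairs. At least one such pair exists, because $\cK=[\cP,\cP]$.

Let $\delta$ act on the root space of $\beta$ in $\cK_\CC$ by $i$ times this common value, and on $\fs$ by zero. This defines a real skew-symmetric operator on $\g$ that satisfies the Leibniz rule on $\cP\times\cP$. By invariance of $\ip{\cdot}{\cdot}$ it satisfies the rule on $\cK\times\cP$, that is, $\ad_{\delta Z}=[\delta,\ad_Z]$ on $\cP$ for $Z\in\cK$. As $\cK$ acts faithfully on $\cP$, the rule holds on $\cK\times\cK$ as well.

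Since $\g$ is semisimple, $\delta=\ad_h$ for some $h\in\g$. The operator $\delta$ commutes with the Cartan involution, so $h\in\cK$. It vanishes on $\fs$, so $h\in\fs$. Thus $w=[h,B^*]$, as required.
\end{proof}

\section{The classification of reductions and the lower bound}\label{bound}

\begin{theorem}\label{main}
Consider an irreducible K-P problem on a compact connected semisimple Lie group $G$. Let $U\subseteq G$ be open, connected and nonempty, and let $F:U\to\RR^r$ be a smooth submersion that is a reduction. If $r\geq2$, there is a Lie subalgebra $\fl\subseteq\cK$ such that
$$
\ker F_*|_x=\{Z^\sharp(x):Z\in\fl\}\qquad\text{for all }x\in U\cap\Greg .
$$
In particular
$$
r=\dim G-\dim\fl\ \geq\ \dim\cP .
$$
If equality holds then, near each point of $U\cap\Greg$, the map $F$ is $\pi$ followed by a coordinate chart of $\Greg/K$.
\end{theorem}

\begin{proof}
Inside any nonempty open subset of $U$, choose $\Exp(\Omega)$ as in section \ref{expo}, and let $\Omega_0$ be given by Theorem \ref{euclid}. On $\Omega_0$ the function $|P|^2$ is basic, and so are the $G$-invariant polynomials, which are functions of $\lambda$. By Theorem \ref{euclid}, every element of $\cA$ is basic on $\Omega_0$. By Theorem \ref{generate}, the vertical vectors lie in $[\cK,B]$ for $B$ in a dense subset of $\Omega_0$. Since $\Exp$ is equivariant, $\ker F_*$ is tangent to the $K$-orbits on a dense subset of $U$.

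Let $U'$ be the set of points of $U$ with discrete isotropy. It is open and contains $U\cap\Greg$. It is also connected, because the orbits of less than maximal dimension form a set of codimension at least two \cite[Chapter IV, section 3]{Bredon}. By continuity, on $U'$ we have
$$
\ker F_*|_x=\{Z^\sharp(x):Z\in\fl_x\}
$$
for a subspace $\fl_x\subseteq\cK$ that depends smoothly on $x$.

Let $u$ be a smooth $K$-invariant function defined near a point of $U\cap\Greg$. It is basic. By (\ref{closed}), the local flow of $\nabla_\Delta u$ preserves $\ker F_*$. This flow also preserves every field $Z^\sharp$. Hence $\fl_x$ is constant along it. The vectors $\nabla_\Delta u(x)$ span $\Delta_x$, since $\pi_*$ is injective on $\Delta_x$. So the differential of $x\mapsto\fl_x$ vanishes on $\Delta$ over $U\cap\Greg$, and by continuity over $U'$. As $\Delta$ is bracket generating, $\fl_x$ is a constant subspace $\fl$.

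This subspace consists of the $Z\in\cK$ for which $F_*Z^\sharp$ vanishes identically, so it is a subalgebra. Finally, $r=\dim\cP$ means $\fl=\cK$. In that case $F$ and $\pi$ are submersions with the same kernel on $U\cap\Greg$.
\end{proof}

Together with Example \ref{ex}, this shows that for an irreducible problem the possible constant ranks of a reduction are exactly $1$ and the numbers $\dim G-\dim\fl$, where $\fl$ is a subalgebra of $\cK$. We now remove the value $1$ for reductions defined everywhere. The argument is a version of the known fact that small sub-Riemannian spheres are not smooth \cite[Chapter 11]{ABB}.

\begin{theorem}\label{global}
For an irreducible K-P problem on a compact connected semisimple Lie group $G$, every smooth reduction $F:G\to N$ has rank at least $\dim\cP$ at some point. There is a reduction on $G$ whose maximal rank is exactly $\dim\cP$.
\end{theorem}

\begin{proof}
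The second assertion follows from the first and Example \ref{ex} (b). If the maximal rank of $F$ is at least two, we apply Theorem \ref{main} near a point where it is attained. Suppose then that the rank is everywhere at most one.

Choose a sub-Riemannian ball about ${\bf 1}$ that lies in a coordinate chart diffeomorphic to Euclidean space. By (R2), $F$ is not constant along the minimizers in this ball. So the ball contains a point $x\neq{\bf 1}$ with $F_*\Delta_x\neq0$. By (R1), $F_*\Delta_y\neq0$ at all points $y$ of the fiber of $x$. This fiber is therefore a compact hypersurface transverse to $\Delta$. Let $\Sigma$ be one of its components. By (R2), $d$ has a constant value $\rho>0$ on $\Sigma$. So $\Sigma$ lies in the chart, and by the Jordan--Brouwer theorem it separates $G$ into two sides.

Let $y\in\Sigma$. A unit speed minimizer from ${\bf 1}$ to $y$ is a shortest curve from ${\bf 1}$ to $\Sigma$. By the maximum principle, it has an extremal lift whose final covector annihilates $T_y\Sigma$. This lift is not abnormal, since $T_y\Sigma+\Delta_y=T_yG$. The minimizer does not meet $\Sigma$ earlier, so it arrives from the side containing ${\bf 1}$. Its final covector is thus the conormal $\nu(y)$ that has norm one on $\Delta_y$ and points away from that side.

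The map $\nu$ is continuous. Following the Hamiltonian flow backwards from $\nu(y)$ for time $\rho$, we obtain a continuous injection of $\Sigma$ into $\{B\in\g:|P|=1\}$. The latter is a connected noncompact manifold of the same dimension as the closed manifold $\Sigma$. This contradicts invariance of domain.
\end{proof}

\begin{remark}
Theorem \ref{main} fails if (R1), (R2) or irreducibility is dropped. Without (R1), one can add arbitrary functions to $d$ and obtain any positive rank. Without (R2), one can project onto the double cosets $KxK$, and the number of variables is then the rank of the symmetric space. On a product of two K-P problems, the distances $d_1,d_2$ in the factors form a local reduction of rank two, because $d^2=d_1^2+d_2^2$. We make no claim about maps that are not smooth, about approximate reductions, or about noncompact groups.
\end{remark}

\section{Example: Reductions for $SU(n)$}\label{exam}

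The group $SU(n)$ describes the evolutions of an $n$-level quantum system. It is simple, so Theorems \ref{main} and \ref{global} apply to all its K-P problems. In type {\bf AIII} the levels are split into two groups, of sizes $q$ and $n-q$, and the controls couple levels of different groups. Then $\cK$ consists of the block diagonal matrices, and
$$
\dim\cP=2q(n-q).
$$
This is the least maximal rank of a reduction on $SU(n)$. Locally, no reduction has a constant rank between $2$ and $2q(n-q)-1$.

For $n=2$, Theorem \ref{main} is a uniqueness statement. Near a matrix that is not diagonal, every reduction of rank two is obtained from the entry $z$ of Example \ref{ex} (a) by a change of coordinates. So the disc on which the cut locus is computed in \cite{DS} is, locally, the only two dimensional model of the problem.

For $n=3$ and $q=1$, which is the three level system of \cite{ADS}, the algebra $\cK$ is isomorphic to $u(2)$. It has subalgebras of dimensions $0,1,2,3$ and $4$. The possible constant ranks are therefore
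$$
1,\ 4,\ 5,\ 6,\ 7,\ 8 .
$$
In particular, no open subset of $SU(3)$ has a reduction onto a surface or onto a three dimensional manifold.

For $n=2^k$, which corresponds to $k$ quantum bits, and $q=n/2$, the bound is $4^k/2$, while $\dim SU(n)=4^k-1$. Hence a smooth reduction on $SU(n)$ must keep more than half of the variables, and conjugation by $K$ already removes as many as can be removed.

\end{document}
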